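# Synthetic Control for Conditional Distributions with an Unknown Link: Root-n Estimation and Uniform Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wied (2026) builds a synthetic control from the coefficients of a distribution regression (DR) model and proves a $\sqrt n$ limit theorem for the resulting conditional treatment effect. That theorem requires a known link function. We prove it with the link unknown. Suppose that one group-time cell has a continuous covariate with a nonzero effect, and an outcome that is continuous over a sufficient range. Then the link, the coefficients and the counterfactual distribution can all be estimated at rate $\sqrt n$ in supremum norm, with Gaussian limits. The link needs only a positive, locally Lipschitz derivative. The theorem also allows a singular Gram matrix and mass points, and it is uniform in the covariate value. It yields asymptotically exact simultaneous bands for the integrated squared effect, whether or not that effect vanishes. Examples show that a wrong link can give a test of asymptotic size one, that a fixed grid of thresholds cannot give rate $\sqrt n$, and that a lattice covariate need not identify the effect.

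**Keywords:** Distribution regression, parallel trends, synthetic control, uniform confidence bands, unknown link.

**JEL Codes:** C12, C14, C21, C25.

## 1 Introduction

A synthetic control (SC) replaces the missing untreated outcome of a treated unit by a weighted average of donors (Abadie and Gardeazabal, 2003; Abadie et al., 2010). Gunsilius (2023) averages quantile functions, and Okano and Kurisu (2026) treat outcomes in metric spaces. To condition on individual covariates, Wied (2026) uses the DR model $F(y\mid x)=\Lambda(x'\theta(y))$ of Foresi and Peracchi (1995) and Chernozhukov et al. (2013), and averages the donors' coefficient functions. His Theorem 3.1 gives Gaussian limits for the counterfactual coefficients, the effect at a fixed $x$, and the integrated squared effect when it is positive. It assumes a known link $\Lambda$ and a positive definite Gram matrix. His conclusion leaves two problems open: nonparametric estimation of the link, and bands that are uniform in $x$.

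The link is part of the identifying assumption, because it fixes the scale on which donors are averaged. Fernández-Val et al. (2026) note the same dependence for difference-in-differences based on DR; see also Roth and Sant'Anna (2023). An unknown link is costly in other models. With a single threshold, DR is a single-index model, whose link has only a nonparametric rate (see Ichimura, 1993, for the index). Parametric rates are known in transformation models, where the covariate effect does not vary with $y$ (Horowitz, 1996; Ye and Duan, 1997; Chiappori et al., 2015). The distributional single-index model $F(y\mid x)=F_0(x'\alpha,y)$ also has a fixed direction, and for it Balabdaoui et al. (2024) obtain rate $n^{1/3}$ by integrated least squares. We know of no $\sqrt n$ theory for DR with an unknown link and freely varying coefficients.

This paper supplies that theory and uses it to solve both open problems. Our Theorem 3.1 extends Wied's in four ways.

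1. The link is unknown, and every rate remains $\sqrt n$.
2. The Gram matrix may be singular, provided the counterfactual is identified.
3. The region of interest may contain both mass points and continuous parts.
4. The limits are uniform in $x$ and cover zero effects.

The first extension is the main one. It needs some continuous variation in the outcome and in a covariate, and one cell can supply both. The other three need no such variation when the link is known.

The parametric rate has a simple source. When the outcome is continuous, a positive fraction of individuals reach any given index value $u$, each at their own threshold. So $\Lambda(u)$ is an average over order $n$ observations. A continuous covariate then makes the feedback between link and coefficients a compact operator, so that the two can be separated stably.

Several ingredients are borrowed. The least squares criterion is the one used by Balabdaoui et al. (2024). The compactness argument follows the theory of additive models (Breiman and Friedman, 1985). We use rearrangement as in Chernozhukov et al. (2010), spectral truncation as in Amjad et al. (2018), random half-samples as in Hartigan (1969), and an estimated directional derivative as in Fang and Santos (2019).

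Section 2 defines the model, the estimator and the bands. Section 3 states the asymptotic results, Section 4 gives the examples, and Section 5 concludes.

## 2 Framework and Estimation

### 2.1 Framework

There are groups $i=1,\dots,J+1$ and periods $t=1,\dots,T$, with $J$ and $T$ fixed. Group 1 is treated in periods $t>T_0$, and the others are never treated. Cell $(i,t)$ contains $n_{it}$ observations of $(Y,X)$, with law $P_{it}$ and empirical measure $\mathbb P_{it}$. We write $Pg=\int g\,dP$ and $n=\sum n_{it}$. The first coordinate of $X\in\mathcal X\subset\mathbb R^p$ is one. The model is

$$F_{it}(y\mid x)=\Lambda(x'\theta_{it}(y)),\qquad y\in\mathcal Y,\ x\in\mathcal X,\tag{1}$$

where $\Lambda$ is an **unknown** continuous, strictly increasing distribution function common to all cells. Without treatment, group 1 would have coefficients $\theta^0_{1t}$.

Fix a region $\mathcal Y_0\subset\mathcal Y$ and a finite measure $\nu$ on it, such as Lebesgue measure or the uniform law on a grid. The targets are

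$$\Delta_t(y\mid x)=\Lambda(x'\theta_{1t}(y))-\Lambda(x'\theta^0_{1t}(y)),\qquad f_t(x)=\int\Delta_t(y\mid x)^2\,\nu(dy).$$

Let $\Theta_t(y)$ be the $J\times p$ matrix with rows $\theta_{it}(y)'$, $i\ge2$.

**Assumption 1 (Balance and Parallel Trends).** The set
$$\mathcal W=\{w\in\mathbb R^J:\ \mathbf 1'w=1,\ \theta_{1s}=\Theta_s'w\ \ \nu\text{-a.e. for all }s\le T_0\}$$
is nonempty. For all $w\in\mathcal W$ and $t>T_0$, $\theta^0_{1t}=\Theta_t'w$ on $\mathcal Y_0$.

In Wied (2026), the Gram condition makes $\mathcal W$ a single point, and parallel trends is imposed at that point.

*Remark 2.1 (Normalisation).* An increasing affine change of the index can be absorbed by the link. Since the weights sum to one, it changes neither $\mathcal W$ nor $\Delta_t$. We therefore fix $0<\kappa_-<\kappa_+<1$ and impose

$$\int_{-1}^0\Lambda(u)\,du=\kappa_-,\qquad\int_0^1\Lambda(u)\,du=\kappa_+.\tag{2}$$

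This is always possible. For $c$ between the $\kappa_-$- and $\kappa_+$-quantiles, choose $s_\pm(c)$ so that $\Lambda$ averages $\kappa_-$ on $[c-s_-,c]$ and $\kappa_+$ on $[c,c+s_+]$. The two continuous functions $s_\pm$ vanish at opposite endpoints, so they cross. ◊

### 2.2 Point Estimation

The link is learned from finitely many *windows* $j=1,\dots,K$, chosen in advance. A window consists of a cell $(i,t)$, a Borel set $\mathcal X_j\subset\mathcal X$ and an interval $I_j=[a_j,b_j]\subset\mathcal Y$, which need not lie in $\mathcal Y_0$. Write $\theta_j=\theta_{it}$. Let $P_j$ and $\mathbb P_j$ be the restrictions of $P_{it}$ and $\mathbb P_{it}$ to $\{X\in\mathcal X_j\}$. Choose Lipschitz functions $\omega_j\ge0$ with compact support in $(a_j,b_j)$.

For a large fixed $M$, let $\mathcal L$ be the set of functions $L:\mathbb R\to\mathbb R$ that satisfy (2) and have $1/M\le L'\le M$ and $\operatorname{Lip}(L')\le M$.

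**Step 1: joint least squares.** Let $(\hat\vartheta,\hat L)$ minimise

$$\sum_j\int_{I_j}\mathbb P_j\big[\mathbf 1\{Y\le y\}-L(X'\vartheta_j(y))\big]^2dy\tag{3}$$

over $L\in\mathcal L$ and $\vartheta_j:I_j\to\mathbb R^p$. We take $\hat\vartheta_j$ to be a step function that minimises the integrand at every $y$, given $\hat L$.

**Step 2: the link.** Estimate the threshold at which an individual reaches index $u$ by
$$\hat Q_j(u,x)=a_j+\operatorname{Leb}\{y\in I_j:x'\hat\vartheta_j(y)\le u\},$$
and put

$$\tilde\Lambda(u)=\frac{\sum_j\mathbb P_j\big[\omega_j(\hat Q_j(u,X))\,\mathbf 1\{Y\le\hat Q_j(u,X)\}\big]}{\sum_j\mathbb P_j\,\omega_j(\hat Q_j(u,X))}.\tag{4}$$

If the denominator is zero, put $\tilde\Lambda(u)=\hat L(u)$. For $u\in n^{-1}\mathbb Z$, let $\hat\Lambda(u)$ be the point of $[\hat L(u)-n^{-1/4},\hat L(u)+n^{-1/4}]$ nearest to $\tilde\Lambda(u)$. Interpolate linearly in between.

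**Step 3: the coefficients.** For every cell and $y\in\mathcal Y_0$, let $\hat\theta_{it}(y)$ solve

$$\mathbb P_{it}\big[X\big(\mathbf 1\{Y\le y\}-\hat\Lambda(X'\theta)\big)\big]=0.\tag{5}$$

Again we take a step function of $y$. Solutions of (3) and (5) exist when the sample second-moment matrices of $X$ are nonsingular, and any solution may be used.

**Step 4: the weights.** Let $\bar w=\mathbf 1/J$ and $\Pi=I-\mathbf 1\mathbf 1'/J$. Write $\operatorname{av}(g_s)=T_0^{-1}\sum_{s\le T_0}\int g_s\,d\nu$. Set

$$\hat G=\operatorname{av}(\Pi\hat\Theta_s\hat\Theta_s'\Pi),\qquad\hat w=\bar w+\hat G^\dagger\operatorname{av}\big(\Pi\hat\Theta_s(\hat\theta_{1s}-\hat\Theta_s'\bar w)\big).\tag{6}$$

Here $\hat G^\dagger$ inverts the eigenvalues above $n^{-1/2}$ and sets the others to zero. Finally, let $\hat\theta^0_{1t}=\hat\Theta_t'\hat w$. Define $\hat\Delta_t$ and $\hat f_t$ by substituting $\hat\Lambda$, $\hat\theta_{1t}$ and $\hat\theta^0_{1t}$.

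### 2.3 Confidence Bands and Tests

Fix $t>T_0$ and a compact set $\mathcal X_0\subset\mathcal X$, possibly a single point. Keep each observation independently with probability $1/2$, and repeat Steps 1–4 to obtain $\hat\Delta_t^*$. Let $Z^*=\sqrt n(\hat\Delta_t^*-\hat\Delta_t)$. The band for $\Delta_t$ is

$$\hat\Delta_t(y\mid x)\pm\hat c_1/\sqrt n,\tag{7}$$

where $\hat c_1$ is the $(1-\alpha)$-quantile of $\sup_{\mathcal X_0\times\mathcal Y_0}|Z^*|$ given the data.

For functions $z,d$ of $(x,y)$, write $z_x,d_x\in L^2(\nu)$ for their sections and define

$$\Gamma_\eta(z;d)=\sup_{x\in\mathcal X_0}\begin{cases}\|z_x\|_\nu,&\|d_x\|_\nu\le\eta,\\ |\langle z_x,d_x\rangle_\nu|/\|d_x\|_\nu,&\|d_x\|_\nu>\eta.\end{cases}$$

Let $\hat c_2$ be the conditional $(1-\alpha)$-quantile of $\Gamma_{n^{-1/4}}(Z^*;\hat\Delta_t)$. The band for $f_t$ is

$$\Big[\big(\hat f_t(x)^{1/2}-\hat c_2/\sqrt n\big)_+^2,\ \big(\hat f_t(x)^{1/2}+\hat c_2/\sqrt n\big)^2\Big].\tag{8}$$

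It requires no preliminary test. We reject the absence of an effect if (7) excludes zero somewhere. We reject constancy of $f_t$ on $\mathcal X_0$ if no constant fits inside (8).

## 3 Asymptotic Theory

Proofs are in the appendices. Let $\mathcal S_j$ be the support of $X$ under $P_j$.

**Assumption 2 (Sampling).** Observations are i.i.d. within cells and independent across cells, and $n_{it}/n\to r_{it}>0$.

**Assumption 3 (DR Regularity).** The set $\mathcal X$ is compact. Each $P_{it}XX'$ is nonsingular, and each $\theta_{it}$ is bounded on $\mathcal Y_0$. The derivative $\lambda=\Lambda'$ is positive and locally Lipschitz.

**Assumption 4 (Windows).**

(a) Each $P_jXX'$ is nonsingular. Each $\theta_j$ is continuously differentiable on $I_j$, and $x'\dot\theta_j(y)>0$ on $\mathcal S_j\times I_j$.

(b) Under $P_j$, the index $X'\theta_j(y)$ has a Lebesgue density $q_{jy}$, bounded uniformly in $y\in I_j$.

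(c) Suppose Borel functions $k,h_1,\dots,h_K$ satisfy $k(x'\theta_j(y))=x'h_j(y)$, $P_j\otimes\operatorname{Leb}$-a.e., for all $j$. Then $k$ agrees with a single affine function at almost all of these indices.

(d) There is a compact interval $\mathcal U$ whose interior contains $[-1,1]$ and the closure of all values $x'\theta_{it}(y)$ and $x'\theta^0_{1t}(y)$ on $\mathcal X\times\mathcal Y_0$. Every $u\in\mathcal U$ equals $x'\theta_j(y)$ for some $j$, $x\in\mathcal S_j$ and $y$ with $\omega_j(y)>0$.

*Remark 3.1.* Part (a) asks for a positive continuous conditional density inside the windows. Outside them, mass points are unrestricted. Part (c) says that only affine changes of the index preserve its linearity in $x$. Proposition 3.3 derives (b) and (c) from one continuous covariate. Part (d) says that the windows reach every probability level at which the link is needed. ◊

Let $G$ and $w^*$ be the population versions of (6), with the Moore–Penrose inverse $G^+$. Let $\mathbb B_{it}$ be the Gaussian limit in $\ell^\infty(\mathcal Y_0)^p$ of $\sqrt n\,\mathbb P_{it}[X(\mathbf 1\{Y\le\cdot\}-F_{it}(\cdot\mid X))]$.

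**Theorem 3.1 (Counterfactual and treatment effect with an unknown link).** *Let Assumptions 1–4 hold and let $M$ be sufficiently large. There is a centred process $\mathbb L$ on $\mathcal U$ with continuous paths, jointly Gaussian with the $\mathbb B_{it}$ and not depending on $M$, such that the following limits hold jointly for all $t>T_0$.*

*(a) $\sqrt n(\hat\Lambda-\Lambda)\rightsquigarrow\mathbb L$ in $\ell^\infty(\mathcal U)$, and $\sqrt n(\hat\theta^0_{1t}-\theta^0_{1t})\rightsquigarrow\mathbb G^0_t$ in $\ell^\infty(\mathcal Y_0)^p$, where*
$$\mathbb G^0_t=\sum_{i\ge2}w_i^*\mathbb H_{it}+\Theta_t'G^+\operatorname{av}\Big(\Pi\Theta_s\Big[\mathbb H_{1s}-\sum_{i\ge2}w_i^*\mathbb H_{is}\Big]\Big),$$
$$\mathbb H_{is}(y)=D_{is}(y)^{-1}\big\{\mathbb B_{is}(y)-P_{is}[X\,\mathbb L(X'\theta_{is}(y))]\big\},\qquad D_{is}(y)=P_{is}[\lambda(X'\theta_{is}(y))XX'].$$

*(b) $\sqrt n(\hat\Delta_t-\Delta_t)\rightsquigarrow Z_t$ in $\ell^\infty(\mathcal X\times\mathcal Y_0)$. With $u_1=x'\theta_{1t}(y)$ and $u_0=x'\theta^0_{1t}(y)$,*
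$$Z_t(x,y)=\lambda(u_1)\,x'\mathbb H_{1t}(y)-\lambda(u_0)\,x'\mathbb G^0_t(y)+\mathbb L(u_1)-\mathbb L(u_0).$$

*(c) $\sqrt n(\hat f_t-f_t)\rightsquigarrow2\int\Delta_tZ_t\,d\nu$ in $\ell^\infty(\mathcal X)$. Moreover, $n\hat f_t\rightsquigarrow\int Z_t^2\,d\nu$ in $\ell^\infty(\{x:f_t(x)=0\})$.*

*If the link is known and Steps 1–2 are replaced by $\hat\Lambda=\Lambda$, the conclusions hold with $\mathbb L=0$ under Assumptions 1–3 alone.*

It is enough that $M$ exceeds $\lambda$, $1/\lambda$ and $\operatorname{Lip}(\lambda)$ on the convex hull of the window indices. Equations (10), (11) and (13) determine $\mathbb L$.

*Remark 3.2 (Comparison with the known-link theorem).* Discarding covariates outside a large ball preserves (1). After this step, the assumptions of Wied (2026) imply Assumptions 1–3. For the logit link, (5) is his likelihood equation, and under his Gram condition (6) gives his weights with probability tending to one. For the probit link, (5) weights the residuals differently from maximum likelihood.

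With $\mathbb L=0$, the two terms of $\mathbb G_t^0$ are independent, as in his covariance formula. With an estimated link they are in general dependent, because $\mathbb L$ enters every cell. ◊

**Corollary 3.2 (Uniform inference).** *Consider either case of Theorem 3.1. If $Z_t$ is not almost surely zero on $\mathcal X_0\times\mathcal Y_0$, then (7) covers $\Delta_t$ on that set with probability tending to $1-\alpha$. If $\Gamma_0(Z_t;\Delta_t)$ is not almost surely zero, then (8) covers $f_t$ on $\mathcal X_0$ with probability tending to $1-\alpha$. The function $f_t$ may vanish on all, part or none of $\mathcal X_0$.*

Under these conditions the two tests of Section 2.3 have asymptotic level at most $\alpha$. They are consistent because the bands shrink.

### 3.1 Primitive Conditions

Let $\mathcal R^\circ=\{x'\theta_j(y):j\le K,\ x\in\mathcal S_j,\ a_j<y<b_j\}$.

**Proposition 3.3 (One continuous covariate suffices).** *Let Assumptions 3 and 4(a) hold, and let $\mathcal R^\circ$ be an interval. Suppose that in each window a scalar covariate $\xi$ has a bounded conditional density given the remaining covariates $W$. Suppose also that the derivative of the index in $\xi$ has one strict sign on $\mathcal S_j\times I_j$. Then Assumptions 4(b) and 4(c) hold in each of these cases:*

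*(i) $X=(1,\xi,W')'$.*

*(ii) $X=(1,\xi,\xi^2,W')'$, the coefficient of $\xi^2$ does not vanish on $I_j$, and for almost every $W$ the extreme value of the index over $\xi\in\mathbb R$ is not constant in $y$.*

The law of $W$ may be discrete or continuous. Case (ii) covers a Mincer equation with continuous experience. If the conditions hold in one cell on every compact interval of $\mathcal Y=\mathbb R$, then a single long window, with $\omega_1>0$ on a long enough subinterval, satisfies all of Assumption 4.

## 4 Examples

The following design shows why the link matters, and why neither kind of continuous variation can simply be omitted. Let $J=2$, $T_0=1$, $T=2$ and $X=(1,\xi)'$. Let $\Lambda_0$ be the logistic distribution function, and set

$$F_{it}(y\mid x)=\Lambda(y+m_{it}+\sigma\xi),\qquad(m_{11},m_{21},m_{31})=(0,-1,1).$$

The balancing weights are $(1/2,1/2)$. We evaluate effects at $x_0=(1,0)'$. As they do not depend on (2), we leave the links unnormalised.

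**Proposition 4.1.**

*(a) (Wrong link.) Let $\Lambda=\Lambda_0$, $\xi\sim U[-1,1]$ and $m_{i2}=m_{i1}$, so that there is no effect. For all small $\sigma>0$, the probit supremum test of Wied (2026) on the grid $\{-1,1\}$ rejects with probability tending to one.*

*(b) (Fixed grid.) Let $\xi\sim U[-1,1]$, $\sigma=1$ and $(m_{12},m_{22},m_{32})=(1,-1,1)$. Let $r>2/5$. Suppose an estimator $T_n$ uses $Y$ only through indicators at a fixed finite set of thresholds. Then there are links arbitrarily close to $\Lambda_0$ in $C^2$ under which $n^r(T_n-\Delta_2(1\mid x_0))$ is not bounded in probability.*

*(c) (Lattice covariate.) Let $\xi$ take finitely many integer values, and let $\sigma=1$ and $(m_{12},m_{22},m_{32})=(1/2,0,1)$. Two models with smooth links satisfy Assumption 1 and generate the same data. In one, $\Delta_2\equiv0$. In the other, $\Delta_2(1/4\mid x_0)\ne0$.*

Theorem 3.1 applies to the designs in (a) and (b), by Proposition 3.3.

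## 5 Conclusion

Given continuous variation in the outcome and one covariate, the scale on which a DR synthetic control averages its donors can be learned from the data at no cost in rate. Inference can then be made simultaneous in the covariate value.

The limits hold at each fixed data-generating process. We do not claim uniformity over nearly singular Gram matrices, or semiparametric efficiency. Step 1 requires a global minimiser of a nonconvex criterion, and we have not studied its computation or finite-sample behaviour. Purely discrete designs, including integer years of education and experience, fall outside Assumption 4(b).

## A Technical Lemmas

Assumptions 1–4 are in force, $C$ denotes generic constants, and probabilities are outer probabilities where necessary.

We call an estimator *asymptotically linear* if its error is $\sum_{i,t}\mathbb P_{it}\psi_{it}+o_p(n^{-1/2})$ in supremum norm, for centred Donsker classes $\psi_{it}$ that do not depend on the sample sizes. Such estimators have jointly Gaussian limits, and bounded linear maps preserve the property. By the Hilbert space central limit theorem, bounded linear images of averages of centred, square-integrable Hilbert space variables also have this form.

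We repeatedly use a consequence of tightness.

**(N)** If $g_n$ converges weakly to a tight limit in the closure of a set $\mathcal V_0$, then for every $\epsilon>0$ there is a finite $\mathcal V\subset\mathcal V_0$ with $\limsup_n\Pr(\operatorname{dist}(g_n,\mathcal V)>\epsilon)<\epsilon$.

**The link class.** The set $\mathcal R^\circ$ is bounded and open and contains $\mathcal U$. Let $\mathcal R$ be its closure. We continue $\Lambda$ linearly outside the convex hull of $\mathcal R$, which changes no probability used below. Then $\Lambda\in\mathcal L$, with slack in all derivative bounds.

For fixed $R$, the functions $L(x'\vartheta)$ and $L'(x'\vartheta)$ with $L\in\mathcal L$ and $|\vartheta|\le R$ are uniformly bounded and have supremum-norm entropy $O(1/\epsilon)$. Hence they form Donsker classes. Sums and products of uniformly bounded Donsker classes are Donsker (van der Vaart and Wellner, 1996, Sections 2.5, 2.7 and 2.10). Let $\mathcal F$ be built by a fixed number of such operations from these functions, the coordinates of $X$, $\mathbf 1\{X\in\mathcal X_j\}$ and $\mathbf 1\{Y\le y\}$. For every $\eta_n\to0$, in each cell,

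$$\sup_{g\in\mathcal F}|(\mathbb P-P)g|=O_p(n^{-1/2}),\qquad\sup_{g\in\mathcal F,\ Pg^2\le\eta_n}|(\mathbb P-P)g|=o_p(n^{-1/2}).\tag{9}$$

**The index measure.** We often suppress $j$, so that $\int P[\cdot]\,dy$ means $\sum_j\int_{I_j}P_j[\cdot]\,dy$. Call this measure $\mu$. Put
$$U=x'\theta_j(y),\qquad\dot U=x'\dot\theta_j(y)\in[C^{-1},C],\qquad\varepsilon(y)=\mathbf 1\{Y\le y\}-\Lambda(U).$$
Define $Q_j(u,x)$ like $\hat Q_j$, using $\theta_j$. It is the inverse of $y\mapsto x'\theta_j(y)$, clipped to $I_j$, and is Lipschitz in $u$ uniformly in $x\in\mathcal S_j$.

By a change of variables, the image of $\mu$ under $U$ has density
$$\rho(u)=\sum_jP_j\varrho_j(u,X),\qquad\varrho_j(u,x)=\frac{\mathbf 1\{x'\theta_j(a_j)<u<x'\theta_j(b_j)\}}{x'\dot\theta_j(Q_j(u,x))}\le C.$$
The function $\sum_jP_j\{X'\theta_j(a_j)<u<X'\theta_j(b_j)\}$ is lower semicontinuous and positive on $\mathcal R^\circ$. So $\rho$ is bounded away from zero on compact subsets of $\mathcal R^\circ$.

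Let $\mathbb K$ be the Hilbert space of pairs $v=(h,\ell)$ with $h\in\prod_jL^2(I_j)^p$, $\ell\in L^2(\rho)$ and $\int_{-1}^0\ell=\int_0^1\ell=0$. Define the bounded operator $A:\mathbb K\to L^2(\mu)$ by
$$Av=\lambda(U)\,x'h(y)+\ell(U).$$

**Lemma A.1 (Stability and score).** *(a) $\|Av\|_\mu\ge C^{-1}\|v\|$ for all $v\in\mathbb K$.*

*(b) There are centred, square-integrable $\mathbb K$-valued variables $s_j$ such that $S_n=\sum_j\mathbb P_js_j$ satisfies $\langle S_n,v\rangle=\int\mathbb P[\varepsilon\,Av]\,dy$.*

*Proof.* (a) Suppose $\|v_N\|=1$ and $Av_N\to0$. Along a subsequence, $v_N$ converges weakly to some $(h,\ell)$ in the kernel of $A$. By Assumption 4(c), $\ell/\lambda$ is affine. A nonzero affine function has a strict sign on $(-1,0)$ or on $(0,1)$. The two integral constraints therefore force $\ell=0$, and then $h=0$.

Since $\sum_j\int q_{jy}\,dy=\rho$ a.e., Assumption 4(b) gives
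$$\sum_j\int_{I_j}\int_{\mathcal R^\circ}\frac{q_{jy}(u)^2}{\rho(u)}\,du\,dy\le C\operatorname{Leb}(\mathcal R^\circ)<\infty.$$
Thus for a.e. $y$ the map $\ell\mapsto P[X\ell(U)/\lambda(U)]$ is bounded on $L^2(\rho)$, and its norm is square-integrable in $y$. By dominated convergence, the images of $\ell_N$ tend to zero in $L^2(dy)$. The identity
$$P[XX']\,h_N(y)=P[X\,Av_N/\lambda(U)]-P[X\ell_N(U)/\lambda(U)]$$
now gives $\|h_N\|\to0$. Hence $\|\ell_N\|_\rho\le\|Av_N\|_\mu+C\|h_N\|\to0$, a contradiction.

(b) Substitute $u=x'\theta_j(y)$ in the $\ell$ term. This shows that $s_j$ can be taken as the orthogonal projection onto $\mathbb K$ of the pair
$$y\mapsto X\lambda(U)\varepsilon(y)\ \text{ on }I_j,\qquad u\mapsto\varepsilon(Q_j(u,X))\,\varrho_j(u,X)/\rho(u).$$
Both components have conditional mean zero given $X$. The first is bounded. The expected squared norm of the second is at most $\int_{\mathcal R^\circ}P_j\varrho_j^2/\rho\,du\le C\operatorname{Leb}(\mathcal R^\circ)$. ∎

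Write $\hat v=(\hat h,\hat\ell)=(\hat\vartheta-\theta,\hat L-\Lambda)$ and $|v|_\infty=\sup_y|h(y)|+\sup_{\mathcal R}(|\ell|+|\ell'|)$.

**Lemma A.2 (Consistency).** *$|\hat v|_\infty\to0$ in probability.*

*Proof.* Every $L\in\mathcal L$ has $0<L(0)<1$. Comparison with $\vartheta=0$ shows that a minimiser of the integrand in (3) satisfies $\mathbb P_j(X'\vartheta)^2\le4M^2$. The integrand takes finitely many forms as $y$ varies, and $\mathcal L$ is compact under local $C^1$ convergence. This proves existence when the $\mathbb P_jXX'$ are nonsingular. It also gives $\sup_y|\hat\vartheta(y)|\le R$, for a fixed $R$, with probability tending to one.

By (9), the integrand equals $P\varepsilon^2+P[L(X'\vartheta)-\Lambda(U)]^2+o_p(1)$ uniformly. Comparison with the truth gives $\|\hat L(x'\hat\vartheta)-\Lambda(U)\|_\mu=o_p(1)$.

Consider any deterministic sequence with $\|L_N(x'\vartheta_N)-\Lambda(U)\|_\mu\to0$, and a subsequence with $L_N\to L\in\mathcal L$. The inverses are $M$-Lipschitz, so $x'\vartheta_N(y)\to L^{-1}(\Lambda(U))$ in $L^2(\mu)$. Functions of the form $x'h(y)$ form a closed subspace. By Assumption 4(c) and continuity, $\Lambda(u)=L(\alpha+\beta u)$ on $\mathcal R$.

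Unless $(\alpha,\beta)=(0,1)$, the function $\alpha+\beta u-u$ has a strict sign on $(-1,0)$ or on $(0,1)$. That is impossible, because $L$ is strictly increasing and both links satisfy (2). So $L=\Lambda$ and $L'=\lambda$ on $\mathcal R$. It follows that $\sup_{\mathcal R}(|\hat\ell|+|\hat\ell'|)=o_p(1)$.

Finally, compare $\hat\vartheta(y)$ with $\theta(y)$ at each $y$, keeping $\hat L$ fixed. This gives $\sup_yP[\hat L(X'\hat\vartheta)-\hat L(U)]^2=o_p(1)$. As $\hat L'\ge1/M$, we get $\sup_y|\hat h(y)|=o_p(1)$. ∎

**Lemma A.3 (Expansion of the least squares estimator).** *In $\mathbb K$,*

$$\hat v=(A^*A)^{-1}S_n+o_p(n^{-1/2}).\tag{10}$$

*Uniformly on every compact interval $I'\subset(a_j,b_j)$,*

$$\hat h(y)=\big(P[\lambda(U)^2XX']\big)^{-1}\big\{\mathbb P[X\lambda(U)\varepsilon(y)]-P[X\lambda(U)\hat\ell(U)]\big\}+o_p(n^{-1/2}).\tag{11}$$

*On $I'$, the estimator $\hat\vartheta_j$ is asymptotically linear and its limit has continuous paths.*

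*Proof.* Choose $\eta_n\to0$ with $\sqrt n\eta_n\to\infty$ and $\Pr(|\hat v|_\infty\le\eta_n)\to1$. Consider $v=(h,\ell)$ with $L=\Lambda+\ell\in\mathcal L$ and $|v|_\infty\le\eta_n$. All bounds up to (12) are uniform over such $v$. Write
$$L(U+x'h)-\Lambda(U)=Av+e,\qquad e=x'h\int_0^1[L'(U+s\,x'h)-\lambda(U)]\,ds.$$
The bracket is bounded by $C\eta_n$, so $\int\mathbb Pe^2\,dy\le C\eta_n^2\|h\|^2$. For each $y$ and $s$, the product of the bracket with $X\varepsilon(y)$ is centred and belongs to a class covered by (9). Hence $\int\mathbb P[\varepsilon e]\,dy=o_p(n^{-1/2})\|h\|$.

Next expand $\int(\mathbb P-P)(Av)^2\,dy$. By (9), the term quadratic in $h$ is $o_p(1)\|h\|^2$ and the cross term is $o_p(n^{-1/2})\|h\|$. The last term is $\int\ell^2(\hat\rho-\rho)\,du$, where $\hat\rho=\sum_j\mathbb P_j\varrho_j$. Since $\mathbb E(\hat\rho-\rho)^2\le C\rho/n$, its absolute value is at most
$$\eta_n\|\ell\|_\rho\Big(\int_{\mathcal R^\circ}\frac{(\hat\rho-\rho)^2}{\rho}\,du\Big)^{1/2}=o_p(n^{-1/2})\|\ell\|_\rho.$$

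The criterion (3), less its value at the truth, is $\int\mathbb P[(Av+e)^2-2\varepsilon(Av+e)]\,dy$. Put $v^\circ=(A^*A)^{-1}S_n$. The bounds above and the Cauchy–Schwarz inequality show that this difference equals

$$\|A(v-v^\circ)\|_\mu^2-\|Av^\circ\|_\mu^2+o_p(\|v\|^2+n^{-1}).\tag{12}$$

By Lemma A.1, $\sqrt n\,v^\circ$ converges weakly in $\mathbb K$. Since (12) is nonpositive at $\hat v$, we obtain $\|\hat v\|=O_p(n^{-1/2})$.

Pairs with bounded $h$ and $\ell\in C_c^\infty(\mathbb R)$ are dense in $\mathbb K$, because the two constraints are continuous linear functionals. Given $\epsilon$, apply (N) to $\sqrt n\,v^\circ$ to get a finite set $\mathcal V$ of such pairs. The slack in the derivative bounds makes every element of $n^{-1/2}\mathcal V$ feasible for large $n$. Comparing $\hat v$ with these elements in (12) gives
$$n\|A(\hat v-v^\circ)\|_\mu^2\le C\epsilon^2+o_p(1)$$
outside an event of limiting probability at most $\epsilon$. This proves (10).

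For $y\in I'$, the indices stay in a compact subset of $\mathcal R^\circ$. Hence $q_{jy}\le C\rho$ and $P|\ell(U)|\le C\|\ell\|_\rho$. The first-order condition for $\hat\vartheta(y)$ is
$$\mathbb P\big[X\hat L'(X'\hat\vartheta)\{\varepsilon(y)-\hat\ell(U)-(\lambda(U)+o_p(1))X'\hat h(y)\}\big]=0.$$
Here $\hat L'(X'\hat\vartheta)=\lambda(U)+o_p(1)$ uniformly. By (9), the $\varepsilon$ term is $\mathbb P[X\lambda(U)\varepsilon]+o_p(n^{-1/2})$. By (9) and $P|\hat\ell(U)|=O_p(n^{-1/2})$, the $\hat\ell$ term is $P[X\lambda(U)\hat\ell(U)]+o_p(n^{-1/2})$. This proves (11).

The map $\ell\mapsto P[X\lambda(U)\ell(U)]$ is bounded from $L^2(\rho)$ to $\ell^\infty(I')^p$. Its values are continuous in $y$, by density of continuous $\ell$. The first term in braces in (11) comes from a Donsker class that is $L^2$-continuous in $y$. With (10), this proves the last claim. ∎

**Theorem A.4 (The link estimator).** *Let $\pi(u)=\sum_jP_j\omega_j(Q_j)$, where $Q_j=Q_j(u,X)$. Uniformly on $\mathcal U$,*

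$$\hat\Lambda(u)-\Lambda(u)=\frac1{\pi(u)}\sum_j\Big\{\mathbb P_j[\omega_j(Q_j)\varepsilon(Q_j)]-\lambda(u)P_j[\omega_j(Q_j)X'\hat h_j(Q_j)]\Big\}+o_p(n^{-1/2}).\tag{13}$$

*Thus $\hat\Lambda$ is asymptotically linear, and its limit $\mathbb L$ has continuous paths.*

*Proof.* The set of indices reached with $\omega_j>0$ is open. We may therefore enlarge $\mathcal U$ slightly while treating $\tilde\Lambda$. On $\mathcal U$, the function $\pi$ is continuous and positive.

*The thresholds.* Fix a window. Choose compact intervals $I',I''\subset(a_j,b_j)$ with $\operatorname{supp}\omega\subset\operatorname{int}I'$ and $I'\subset\operatorname{int}I''$. Let
$$\mathcal D=\{(u,x)\in\mathcal U\times\mathcal S_j:Q(u,x)\in I'\}.$$
The indicators that define $\hat Q$ and $Q$ differ at $y$ only if $|y-Q|\le C|\hat h(y)|$. So $\hat Q-Q\to0$ uniformly in probability, and the denominator of (4) converges uniformly to $\pi$.

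On $\mathcal D$, such $y$ eventually lie in $I''$. By Lemma A.3 they lie within $O_p(n^{-1/2})$ of $Q$, and in that range
$$x'\hat\vartheta(y)-u=\dot U(x,Q)(y-Q)+x'\hat h(Q)+o_p(n^{-1/2}).$$
Consequently, uniformly on $\mathcal D$,

$$\hat\gamma:=\sqrt n(\hat Q-Q)=-\sqrt n\,x'\hat h(Q)/\dot U(x,Q)+o_p(1).\tag{14}$$

In particular, $\hat\gamma$ has a tight limit with continuous paths on the compact set $\mathcal D$.

*A fixed perturbation.* Put $\zeta_u(z)=\omega(z)(\mathbf 1\{Y\le z\}-\Lambda(u))$. For a Lipschitz function $\gamma$ on $\mathcal U\times\mathcal S_j$, consider the class $\{\zeta_u(Q+s\gamma):u\in\mathcal U,\ |s|\le1\}$. Moving $(u,s)$ by at most $\delta$ changes a member by at most
$$C\delta+C\,\mathbf 1\{Y\in\operatorname{supp}\omega,\ |Y-Q-s\gamma|\le C\delta\}.$$
This bound has $L^2$ norm $O(\sqrt\delta)$, because the conditional density of $Y$ is bounded in the window. The class therefore has polynomial bracketing numbers and is Donsker.

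Also, $\mathbb E[\zeta_u(z)\mid X]=\omega(z)\{\Lambda(X'\theta(z))-\Lambda(u)\}$, and $x'\theta(Q)=u$ on $\mathcal D$. Equicontinuity and a first-order expansion give, uniformly in $u$,

$$\sqrt n\,\mathbb P\big[\zeta_u(Q+n^{-1/2}\gamma)-\zeta_u(Q)\big]=\lambda(u)P[\omega(Q)\dot U(X,Q)\gamma]+o_p(1).\tag{15}$$

*The estimated perturbation.* The function $z\mapsto\zeta_u(z)+\operatorname{Lip}(\omega)z$ is nondecreasing. Suppose $|\hat\gamma-\gamma|\le\epsilon$ on $\mathcal D$, and put $z_\pm=Q+n^{-1/2}(\gamma\pm\epsilon)$. Then on $\mathcal D$,
$$\zeta_u(z_-)-C\epsilon n^{-1/2}\le\zeta_u(\hat Q)\le\zeta_u(z_+)+C\epsilon n^{-1/2}.$$
Off $\mathcal D$, all three values of $\zeta_u$ vanish with probability tending to one. Apply (15) to $\gamma\pm\epsilon$ for the finitely many Lipschitz $\gamma$ supplied by (N), and let $\epsilon\downarrow0$. This shows that (15) holds with $\hat\gamma$ in place of $\gamma$. Inserting (14) and summing over windows gives (13) for $\tilde\Lambda$.

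The first term in (13) comes from an $L^2$-continuous Donsker class. The second is a bounded linear image of $\hat h|_{I'}$, and this map preserves continuity. So $\tilde\Lambda$ is asymptotically linear with a continuous limit.

Finally, $\hat\ell$ is $M$-Lipschitz and has $L^2(\mathcal U)$ norm $O_p(n^{-1/2})$. Hence $\sup_{\mathcal U}|\hat\ell|=O_p(n^{-1/3})$, and the truncation in Step 2 is inactive on $\mathcal U$ with probability tending to one. By asymptotic equicontinuity, interpolation contributes $o_p(n^{-1/2})$ on the original interval. ∎

**Lemma A.5 (DR coefficients).** *Each $\hat\theta_{it}$ is asymptotically linear on $\mathcal Y_0$, with limit $\mathbb H_{it}$.*

*Proof.* Suppress $(i,t)$ and $y$, and put $\varepsilon=\mathbf 1\{Y\le y\}-\Lambda(X'\theta)$. We have $\sup_{\mathbb R}|\hat\Lambda-\hat L|\le n^{-1/4}+M/n$. Thus (5) is the first-order condition of the coercive function
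$$\vartheta\mapsto\mathbb P\Big[\int_0^{X'\vartheta}\hat\Lambda(u)\,du-\mathbf 1\{Y\le y\}X'\vartheta\Big],$$
and it has a solution. Any solution satisfies, uniformly in $y$,
$$\mathbb PX[\hat L(X'\hat\theta)-\hat L(X'\theta)]=\mathbb PX\big[\varepsilon-\hat\ell(X'\theta)+(\hat L-\hat\Lambda)(X'\hat\theta)\big]=o_p(1).$$
Multiply by $(\hat\theta-\theta)'$ and use $\hat L'\ge1/M$. This gives uniform consistency, so the fitted indices eventually lie in $\mathcal U$.

With $\hat k=\sqrt n(\hat\Lambda-\Lambda)$, equation (5) now reads
$$(D+o_p(1))\sqrt n(\hat\theta-\theta)=\sqrt n\,\mathbb PX\varepsilon-\mathbb P[X\hat k(X'\hat\theta)].$$
For a fixed Lipschitz $k$, the uniform law of large numbers gives $\mathbb P[Xk(X'\hat\theta)]=P[Xk(X'\theta)]+o_p(1)$ uniformly in $y$. By (N) and Theorem A.4, the same holds for $\hat k$. The matrices $D^{-1}$ are uniformly bounded, and the result follows. No continuity in $y$ was used. ∎

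**Lemma A.6 (Weights).** *Let $E=G^+G$. Then $w^*\in\mathcal W$, $\hat w-w^*=O_p(n^{-1/2})$, and*
$$E(\hat w-w^*)=G^+\operatorname{av}\big(\Pi\Theta_s(\hat\theta_{1s}-\hat\Theta_s'w^*)\big)+o_p(n^{-1/2}).$$

*Proof.* The set $\mathcal W$ is a translate of $\ker G\cap\mathbf 1^\perp$. For any $w\in\mathcal W$ we have $w^*=\bar w+E(w-\bar w)$, so $w^*\in\mathcal W$.

Lemma A.5 gives $\hat G-G=O_p(n^{-1/2})$. It also gives $z'\hat Gz=O_p(n^{-1})$ uniformly over unit vectors $z\in\ker G$. By the min–max principle, exactly $\operatorname{rank}G$ eigenvalues are retained with probability tending to one. Thus $\hat G^\dagger\to G^+$ in probability. By the spectral gap of $G$, the projection $\hat E=\hat G^\dagger\hat G$ equals $E+O_p(n^{-1/2})$.

Rearranging (6),
$$\hat w-w^*=\hat G^\dagger\operatorname{av}\big(\Pi\hat\Theta_s(\hat\theta_{1s}-\hat\Theta_s'w^*)\big)-(I-\hat E)E(w^*-\bar w).$$
Both terms are $O_p(n^{-1/2})$. Multiply by $E$ and use $E(I-\hat E)E=E(E-\hat E)^2E=O_p(n^{-1})$. ∎

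## B Proofs

*Proof of Theorem 3.1. Part (a).* Theorem A.4 gives the limit of $\hat\Lambda$, and its expansion does not involve $M$.

The vector $(I-E)(\hat w-w^*)$ lies in $\ker G\cap\mathbf 1^\perp$. By Assumption 1, $\Theta_t'$ annihilates it. Hence, uniformly on $\mathcal Y_0$,
$$\hat\theta^0_{1t}-\theta^0_{1t}=(\hat\Theta_t-\Theta_t)'w^*+\Theta_t'E(\hat w-w^*)+O_p(n^{-1}).$$
Lemmas A.5 and A.6 give asymptotic linearity with limit $\mathbb G^0_t$.

*Parts (b) and (c).* Let $\theta$ be $\theta_{1t}$ or $\theta^0_{1t}$. Since $\sqrt n(\hat\Lambda-\Lambda)$ is asymptotically equicontinuous,
$$\hat\Lambda(x'\hat\theta)-\Lambda(x'\theta)=(\hat\Lambda-\Lambda)(x'\theta)+\lambda(x'\theta)\,x'(\hat\theta-\theta)+o_p(n^{-1/2})$$
uniformly in $(x,y)$. So $\hat\Delta_t$ is asymptotically linear with limit $Z_t$. Part (c) follows by continuous mapping from
$$\hat f_t-f_t=2\int\Delta_t(\hat\Delta_t-\Delta_t)\,d\nu+\int(\hat\Delta_t-\Delta_t)^2\,d\nu.$$

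*Known link.* Take any compact interval $\mathcal U$ with the closure of the indices in its interior. In Lemma A.5, let $\hat L=\hat\Lambda$ be $\Lambda$ continued linearly outside $\mathcal U$. That proof then uses no windows. Its solution eventually has all indices in $\mathcal U$, so it solves (5) for the original link. By strict monotonicity it is the only solution. The remaining steps are unchanged. ∎

*Proof of Corollary 3.2.* Encode retention by independent signs $e_{itk}=\pm1$. Given the signs, the retained observations are i.i.d. within cells, and the retained fractions tend to $1/2$. Apply the linear representation of $\hat\Delta_t$ to the half-sample and to the full sample, and subtract. This gives
$$Z^*=\sqrt n\sum_{i,s}n_{is}^{-1}\sum_ke_{isk}\,\psi_{is}(Y_{isk},X_{isk})+o_p(1).$$
The process $Z^*$ is asymptotically tight, being a difference of two such processes. By the finite-dimensional central limit theorem, $\sqrt n(\hat\Delta_t-\Delta_t)$ and two independently drawn versions of $Z^*$ converge jointly to three independent copies of $Z_t$.

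The maps $x\mapsto Z_t(x,\cdot)$ and $x\mapsto\Delta_t(\cdot\mid x)$ are continuous into $L^2(\nu)$. For any $z$ with this property, compactness of $\mathcal X_0$ gives $\Gamma_\eta(z;\Delta_t)\downarrow\Gamma_0(z;\Delta_t)$ as $\eta\downarrow0$.

Let $z_n\to z$ and $z_n^*\to z^*$ uniformly, where both limits have this continuity. Put $d_n=\Delta_t+n^{-1/2}z_n$. We claim that
$$\sqrt n\sup_{x\in\mathcal X_0}\big|\|d_{n,x}\|_\nu-f_t(x)^{1/2}\big|\to\Gamma_0(z;\Delta_t),\qquad\Gamma_{n^{-1/4}}(z_n^*;d_n)\to\Gamma_0(z^*;\Delta_t).$$
In both cases the expression under the supremum converges at each $x$, which gives the lower bounds. It converges uniformly on $\{f_t^{1/2}>\eta\}$. On the complement it is at most $\|z_{n,x}\|_\nu$ or $\|z_{n,x}^*\|_\nu$, respectively. So the upper limits are at most the corresponding $\Gamma_\eta$, and letting $\eta\downarrow0$ proves the claim.

By the extended continuous mapping theorem, the statistic behind each band and two half-sample versions of it converge jointly to three independent copies of one variable. This variable is $\sup|Z_t|$ for (7) and $\Gamma_0(Z_t;\Delta_t)$ for (8). Let $H$ be its distribution function.

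In both cases the variable is a continuous seminorm of a tight centred Gaussian element. Gaussian measures are log-concave (Borell, 1974) and, when centred, have zero in their support. So $H$ is positive and log-concave, hence continuous, on $(0,\infty)$. It has no atom at zero, because the variable dominates the absolute value of a nondegenerate normal variable.

At each $c$, the conditional half-sample distribution function therefore has mean tending to $H(c)$ and second moment tending to $H(c)^2$. It converges to $H$ in probability, and uniformly because $H$ is continuous. Both coverage claims follow. ∎

*Proof of Proposition 3.3.* Given $W$, write the index as $\phi_y(\xi)$. Its derivative in $\xi$ is bounded away from zero on the support, so a change of variables gives Assumption 4(b).

Let $k$ be as in Assumption 4(c). Fix a window and a value of $W$ outside a null set, and let $B$ be the set where the conditional density of $\xi$ is positive. For a.e. $y$, $k\circ\phi_y$ agrees a.e. on $B$ with a polynomial of degree at most one in case (i), and at most two in case (ii). Solving $u=\phi_y(\xi)$ for $\xi$ gives
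$$k(u)=k_y(u):=\alpha_y+\beta_yu+\gamma_y|u-c_y|^{1/2}\quad\text{a.e. on }\phi_y(B).$$
In case (i), $\gamma_y=0$. In case (ii), $c_y$ is the extreme value of $\phi_y$.

The conditional law of $\phi_y(\xi)$ is continuous in $y$ in total variation, as one sees by approximating the density of $\xi$ in $L^1$ by continuous functions. Thus $\phi_y(B)$ and $\phi_{y'}(B)$ overlap in positive measure whenever $|y-y'|$ is below a fixed bound. By analyticity, $k_y$ and $k_{y'}$ then agree on an interval.

In case (ii), comparing second derivatives shows that either $\gamma_y=\gamma_{y'}=0$, or $\gamma_y=\gamma_{y'}$ and $c_y=c_{y'}$. If some $\gamma_y$ were nonzero, a chain of nearby points would make the continuous function $c_y$ constant, which is excluded. In both cases, therefore, $k_y$ is the same affine function for a.e. $y$.

By Fubini's theorem, for $P_j$-a.e. $x$ the function $k$ is a.e. affine on $(x'\theta_j(a_j),x'\theta_j(b_j))$. Such $x$ are dense in $\mathcal S_j$, so these open intervals cover $\mathcal R^\circ$. Since $\mathcal R^\circ$ is connected, $k$ is a.e. affine on all of it. ∎

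*Proof of Proposition 4.1. Part (a).* Let $\tau_\sigma(m)$ be the population probit intercept when the success probability is $\Lambda_0(m+\sigma\xi)$. It is odd in $m$ by symmetry. It is continuous in $\sigma$ by strict concavity of the probit criterion, and $\tau_0=\Phi^{-1}\circ\Lambda_0$.

The donors' intercepts on the grid are $(-\tau_\sigma(2),0)$ and $(0,\tau_\sigma(2))$. So the Gram matrix is nonsingular and the weights converge, say to $(w,1-w)$. The estimated index effects at $y=1$ and $y=-1$ converge to
$$\tau_\sigma(1)-(1-w)\tau_\sigma(2)\qquad\text{and}\qquad-\tau_\sigma(1)+w\tau_\sigma(2).$$
Their difference is $2\tau_\sigma(1)-\tau_\sigma(2)$. Since $\tau_0(1)>0.61$ and $\tau_0(2)<1.19$, it is nonzero for small $\sigma$. The supremum statistic thus grows like $\sqrt n$. The sandwich covariance converges, so the critical value stays bounded.

*Part (b).* Consider links $\Lambda_0+\ell$, with $\ell$ in a small open ball of the Banach space of $C^2$ functions that vanish outside $[0,2]$. Write $\Pr_\ell$ for the law of the grid data and $\Delta(\ell)=\Lambda(2)-\Lambda(1)$ for the target. Suppose the claim fails. Then the sets
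$$E_N=\{\ell:\ \Pr\nolimits_\ell(n^r|T_n-\Delta(\ell)|>N)\le1/4\ \text{ for all }n\ge N\},\qquad N\in\mathbb N,$$
cover the ball. They are relatively closed, because $\Delta$ is continuous and, for each $n$, $\Pr_\ell$ is continuous in total variation. By Baire's theorem, some $E_N$ has an interior point $\ell_0$.

Take a smooth $\phi$ supported in $[-1,1]$ with $\phi(0)=1$, and put
$$\ell_n(u)=\ell_0(u)+\epsilon n^{-2/5}\phi(n^{1/5}(u-1)).$$
For small $\epsilon$, all $\ell_n$ lie in $E_N$. The conditional probabilities of the grid categories are bounded away from zero. They change by at most $C\epsilon n^{-2/5}$, and only on a set of covariates of probability at most $Cn^{-1/5}$. So the Kullback–Leibler divergence between the two samples is at most $C\epsilon^2$. For small $\epsilon$, their total variation distance is below $1/2$.

The two targets differ by $\epsilon n^{-2/5}$, which exceeds $2Nn^{-r}$ for large $n$. The two events $\{n^r|T_n-\Delta(\ell)|\le N\}$, $\ell\in\{\ell_0,\ell_n\}$, are then disjoint. Each has probability at least $3/4$ under its own law, so the distance is at least $1/2$. This is a contradiction.

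*Part (c).* With link $\Lambda_0$ there is no effect. Let $\tau(u)=u+\frac1{10}\sin2\pi u$. It has a positive derivative and satisfies $\tau(u+\xi)=\tau(u)+\xi$ for integer $\xi$. Hence the link $\Lambda_0\circ\tau^{-1}$ with coefficients $(\tau(y+m_{it}),1)'$ generates the same data.

The balancing weights are again $(1/2,1/2)$, so the counterfactual intercept is $\tau(y)+1/2$. The observed intercept is $\tau(y+1/2)=\tau(y)+1/2-\frac15\sin2\pi y$. The two differ at $y=1/4$. ∎
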